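# Volume Coverage in Sampling-based Reachability Analysis: The Cube Is the Easiest Zonoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based reachability methods return the convex hull of $M$ simulated states, and are often judged by the fraction of volume that this hull covers. We bound this coverage for each individual system and for every way of choosing the samples. Consider a linear system whose uncertainty sets are zonoids, such as boxes or ellipsoids, and whose reachable set has positive volume in $\mathbb R^n$. We prove that $M$ particles never cover a larger fraction of it than the best $M$ points cover of the $n$-dimensional cube, and we compute the exponential rate of this optimum for every exponential budget. In particular, each such system needs at least $(2/\sqrt e)^{n-O(\sqrt n)}$ particles to cover half of the volume. For continuous nonlinear dynamics with additive zonoid disturbances, this lower bound holds with $n$ replaced by an effective dimension $d\le n$, which measures the sensitivity of the volume to the last disturbance. It rises to $d^{(1/2-o(1))d}$ for full-dimensional ellipsoidal disturbances. Finally, on the linear benchmark of Lew and Pavone, one sufficiently large step of their adversarial sampler attains the optimal rate.

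**Keywords:** Reachability analysis, sample complexity, zonoids, random polytopes

## 1 Introduction

Robust planning and verification require a description of the states that an uncertain system can reach. Lew and Pavone [1] proposed to simulate random initial states, inputs and disturbances, and to return the convex hull of the results. They proved that this method, (**randUP**), converges to the convex hull of the reachable set. To obtain a larger hull from the same budget, they suggested beta distributions concentrated near the extreme disturbances, and introduced an adversarial sampler, (**robUP!**). Their experiments measure volume coverage, starting with a linear benchmark whose reachable set is a cube.

How far can better sampling take this approach in high dimensions? A worst-case lower bound does not settle the question, since the system at hand may be much easier than the worst one. Nor does a bound for independent samples, since adversarial samples are optimized. We therefore look for the *easiest* instance, sampled in the *best* way. Among linear systems with zonoid uncertainty, the benchmark of [1] turns out to be such an instance.

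**Contributions.** All results concern the convex hull of the particles, and assume that the true reachable hull has positive volume.

1. For every $n$ and $M$, we show that the cube maximizes, among zonoids in $\mathbb R^n$, the fraction of volume covered by $M$ points (Theorem 1).
2. We determine the exponential rate of this maximum for $M=e^{rn}$ and every $r>0$ (Theorem 2).
3. We prove lower bounds for every continuous nonlinear system with additive zonoid disturbances, in terms of an effective dimension. We give a stronger bound for ellipsoids, and both leading constants are sharp (Theorems 3 and 4).
4. For linear systems with box uncertainty, we confirm the suggestion on beta distributions within the class of symmetric i.i.d. laws. Uniform sampling needs at least $(2.139\ldots-o(1))^n$ particles for constant expected coverage on each such system (Theorem 5). On the benchmark, one large adversarial step lowers the base to the optimal $2/\sqrt e=1.213\ldots$ (Theorem 6).

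**Related work.** Volume guarantees for sampling-based reachability appear in [2], and Hausdorff error bounds for convex hulls in [3, 4, 5]. Liu et al. [6] prove a minimax Hausdorff lower bound that is exponential in the dimension; see also [7]. The bound of [6] concerns the worst instance in a class of autonomous systems. As its authors note, it assumes i.i.d. samples and does not directly apply to adversarial sampling.

In convex geometry, polytopes with few vertices are known to fill little of a ball [8, 9]. The result closest to ours is due to Eisenbrand, Rothvoss, Russo and Skorupinski [10]. They show that a polytope with $M$ vertices inside any zonotope has a volume radius smaller by a factor $\Omega(\sqrt{n/\log(M/n)})$, and that this order is correct for polynomial budgets. Such an estimate controls the coverage only up to a factor $C^n$. We identify an exact extremizer, determine the exponential rate, and allow an arbitrary additional Minkowski summand. Theorem 1 is a counterpart of Macbeath's theorem that ellipsoids are the hardest convex bodies to fill [11].

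Dyer, Füredi and McDiarmid [12] studied volumes spanned by points of the cube. They found the threshold bases $2/\sqrt e$ for random vertices and $2.139\ldots$ for uniform points, the latter evaluated in [13]. Other random models are treated in [14, 15, 16]. The constants and the rate function $I$ below come from [12], and the attainability half of Theorem 2 follows its tilting argument.

Our tools are classical. Lemma 1 iterates the convexity of volumes of projections [17, 18], which was applied to other extremal problems for zonotopes in [19]. Our use of the Prékopa–Leindler inequality is modeled on [20]. The proof of Theorem 4 combines the covering idea of [8] with concentration of Steiner coefficients, a theme of [21].

**Notation.** We write $\mathrm{Co}$ for the convex hull and $+$ for the Minkowski sum. The volume of a set in its ambient space is $|\cdot|$, and a zero-dimensional space has volume $1$. The vector $z_S$ consists of the entries of $z$ indexed by $S$, and $\#S$ is the size of $S$. Logarithms are natural.

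## 2 Problem Formulation

We consider systems with additive disturbances,
$$x_{k+1}=f_k(x_k,u_k,\theta)+w_k,\qquad x_k\in\mathbb R^n,$$
where each $f_k$ is continuous, and $x_0\in\mathcal X_0$, $u_k\in\mathcal U_k$, $\theta\in\Theta$ and $w_k\in\mathbb W$ range over nonempty compact sets. Fix a time $k\ge1$, let $\mathcal X_k$ be the set of states reachable at that time, and assume $|\mathrm{Co}(\mathcal X_k)|>0$.

The *coverage* of particles $x^1,\dots,x^M\in\mathcal X_k$ is
$$\mathrm{cov}=\frac{|\mathcal X_k^M|}{|\mathrm{Co}(\mathcal X_k)|},\qquad \mathcal X_k^M=\mathrm{Co}\{x^1,\dots,x^M\}.$$
The particles may be random, adaptive, or chosen with full knowledge of the system. Every retained particle counts. Thus (**robUP!**) with $M_0$ initial samples and $n_{\rm adv}$ steps has $M=(n_{\rm adv}+1)M_0$.

**Definition 1 (Zonoid).** A zonotope is a translate of $G[-1,1]^m$ for a matrix $G$. A zonoid is a Hausdorff limit of zonotopes.

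Boxes and ellipsoids are zonoids, and the class is closed under linear maps and Minkowski sums [22]. Our analysis uses a decomposition
$$\mathrm{Co}(\mathcal X_k)=K+Z,\tag{1}$$
where $K$ is compact and convex, and $Z$ is a zonoid centered at the origin. It arises in two ways.

- **Linear systems.** If $f_i=A_ix+B_iu$, and $\mathcal X_0$, $\mathcal U_i$ and $\mathbb W$ are zonoids, then $\mathcal X_k$ is a zonoid. We take $K$ to be its center.
- **Nonlinear systems.** In general, $\mathcal X_k=Y+\mathbb W$, where $Y$ is the compact set of possible values of $f_{k-1}(x_{k-1},u_{k-1},\theta)$. If $\mathbb W$ is a zonoid, then (1) holds with $Z$ a translate of $\mathbb W$.

## 3 Coverage of Linear Systems using Comparison with the Cube

Let $c_n(M)$ be the largest fraction of $[-1,1]^n$ covered by the convex hull of $M$ of its points.

**Theorem 1 (The Cube Is the Easiest Zonoid).** *Let $Z\subset\mathbb R^n$ be a zonoid of positive volume. For any $x^1,\dots,x^M\in Z$,*
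$$|\mathrm{Co}\{x^1,\dots,x^M\}|\le c_n(M)\,|Z|.$$
*In particular, $\mathrm{cov}\le c_n(M)$ for every linear system with zonoid uncertainty sets.*

The proof is in Appendix A, and its idea is as follows. The volume of a zonotope is a sum over the bases formed by its generators. We lift the particles to the cube $[-1,1]^m$ of uncertain quantities, and bound the volume of their hull by a sum with the same weights. Each term involves only $n$ coordinates of the lifted particles, and is therefore a problem about $M$ points in an $n$-dimensional cube.

To evaluate $c_n(M)$, define
$$I(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x),\qquad \varphi(s)=\int_0^1e^{-sI(x)}dx,$$
$$\kappa=\int_0^1I(x)\,dx=\log2-\tfrac12,\qquad R(r)=\sup_{s\ge0}\,\{-sr-\log\varphi(s)\}.$$
The expression in braces is concave in $s$, vanishes at $s=0$, and has derivative $\kappa-r$ there. Hence $R(r)>0$ exactly when $r<\kappa$, that is, when $e^r<2/\sqrt e$.

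**Theorem 2 (Optimal Coverage Rate).**

*(a) For all $n,M\ge1$ and $s>0$,*
$$c_n(M)\le M^s\varphi(s)^n.$$
*For no $s$ can $\varphi(s)$ be replaced by a smaller constant.*

*(b) If $\frac1n\log M_n\to r\in(0,\infty)$, then $\frac1n\log c_n(M_n)\to-R(r)$. The coverage of $M_n$ independent uniform vertices of the cube has the same rate in probability, and tends to $1$ in probability if $r>\kappa$.*

We prove this in Appendix B. The values $s>1$ in (a) are needed to obtain the correct rate at small $r$. Together, Theorems 1 and 2 show that the best coverage, over all linear systems with zonoid uncertainty and all choices of $\lceil e^{rn}\rceil$ particles, is $e^{-(R(r)+o(1))n}$.

**Small budgets.** Since $I(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$, we have
$$x^2/2\le I(x)\le x^2\log2.\tag{2}$$
Thus $\varphi(s)\le\sqrt{\pi/(2s)}$. For $M\ge2$, taking $s=n/(2\log M)$ gives
$$c_n(M)\le\Big(\frac{\pi e\log M}{n}\Big)^{n/2}.$$
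For example, a million particles cover less than $10^{-22}$ of the volume of any zonoid of dimension $200$.

**Outer approximations.** Theorem 1 also applies to any zonotope or ellipsoid that encloses $\mathcal X_k$, whatever the dynamics. The sampled hull fills at most a fraction $c_n(M)$ of that enclosure.

## 4 Effective Dimension for Nonlinear Systems

A general reachable set can be a simplex, which $n+1$ particles cover exactly. A bound for individual systems must therefore depend on how much the summand $Z$ contributes to (1).

**Definition 2 (Effective Dimension).** The effective dimension of the decomposition (1) is
$$d=\frac{\mathrm d}{\mathrm d\lambda}\log|K+\lambda Z|\,\Big|_{\lambda=1}.$$

The volume $|K+\lambda Z|$ is a polynomial in $\lambda\ge0$ of degree at most $n$ with nonnegative coefficients [22]. Hence $0\le d\le n$, and $d=n$ in the linear case.

**Theorem 3 (Zonoid Disturbances).** *Under (1), any $M$ particles satisfy*
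$$|\mathcal X_k^M|\le M^s\,|K+\varphi(s)Z|\qquad\text{for all }s>0.\tag{3}$$
*Consequently, $\mathrm{cov}\ge\rho>0$ requires*
$$\log M\ge\kappa d-\sqrt{\tfrac15\,d\log(1/\rho)}.\tag{4}$$
*Moreover, $d\ge n\,(|Z|/|\mathrm{Co}(\mathcal X_k)|)^{1/n}$.*

Inequality (3) compares the sampled hull with the true hull after shrinking the summand $Z$. For ellipsoids, the required budget is superexponential in $d$.

**Theorem 4 (Ellipsoidal Disturbances).** *Fix $\varepsilon\in(0,1)$. Suppose that $Z$ in (1) is an ellipsoid of positive volume and that $M\le d^{(1-\varepsilon)d/2}$. Then $\mathrm{cov}\to0$ as $d\to\infty$, uniformly over $n$, $K$, $Z$ and the particles.*

The proofs are in Appendices C and D. Neither uses any regularity of $K$.

**Sharpness.** Take $x_1=x_0+w_0$, where $\mathbb W=\{0\}\times[-1,1]^d$ and $\mathcal X_0$ is an $(n-d)$-dimensional simplex in the remaining coordinates. The effective dimension is $d$. Pair each vertex of the simplex with the points of Theorem 2(b). This gives coverage tending to $1$ with at most $(n+1)\lceil e^{(\kappa+\varepsilon)d}\rceil$ particles, so $\kappa$ in (4) is optimal whenever $d/\log n\to\infty$. The constant $1/2$ in Theorem 4 is also optimal, because $n^{(1+\varepsilon)n/2}$ uniform points cover a fraction $1-o(1)$ of a ball in expectation [15].

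**Contracting systems.** Suppose that the initial state, controls and parameters are known, that $\mathbb W=[-\bar w,\bar w]^n$, and that each $f_i$ is $L$-Lipschitz in the state for the maximum norm, with $L<1$. By induction, $\mathcal X_k$ lies in a translate of $\mathbb W/(1-L)$. Theorem 3 then gives $d\ge(1-L)n$. Every such system therefore needs at least $(2/\sqrt e)^{(1-L)n-O(\sqrt n)}$ particles for coverage $1/2$, at every time $k\ge1$.

## 5 Results and Applications

**Sampling distributions for (randUP).** Suppose that $Z=G[-1,1]^m$, and write the particles as $x^j=a^j+Gz^j$ with $a^j\in K$. For a linear system with box uncertainty, $z^j$ collects all uncertain scalars, rescaled to $[-1,1]$. For a nonlinear system with box disturbances, it is the rescaled last disturbance.

**Theorem 5 (Independent Sampling).** *Let all entries of $z^1,\dots,z^M$ be i.i.d. with a symmetric law $\nu$ on $[-1,1]$. Assume that they are independent of $(a^1,\dots,a^M)$, whose law is held fixed.*

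*(a) Among symmetric laws, the uniform law on $\{-1,1\}$ maximizes $\mathbb E\,\mathrm{cov}$. For the $\mathrm{Beta}(\alpha,\alpha)$ law on $[-1,1]$, $\mathbb E\,\mathrm{cov}$ is nonincreasing in $\alpha$ and tends to this maximum as $\alpha\to0$.*

*(b) Let $I_\nu(x)=\sup_t\{tx-\log\int e^{tz}d\nu(z)\}$ and $\kappa_\nu=\int_0^1I_\nu$. For each $r<\kappa_\nu$ there is $C=C(\nu,r)>0$ such that $M\le e^{rd}$ implies $\mathbb E\,\mathrm{cov}\le e^{-Cd}$. For the uniform law on $[-1,1]$, we have $e^{\kappa_\nu}=2\pi e^{-\gamma-1/2}=2.139\ldots$, where $\gamma$ is Euler's constant.*

**Adversarial sampling on the linear benchmark.** The benchmark of [1] is $x_1=x_0+u_0$, with $x_0\in[-1,1]^n$ and $u_0\in[-\bar u,\bar u]^n$. A step of (**robUP!**) moves each sample $(x_0,u_0)$ by $\eta$ times the gradient of $(x_1-\bar x)^\top Q(x_1-\bar x)$, and projects it back onto the box. We take the center $\bar x$ to be the sample mean of the initial particles, so that $Q$ is their inverse sample covariance.

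**Theorem 6 (One Adversarial Step Attains the Optimal Rate).** *Fix $\bar u,r>0$. Run (**robUP!**) on this benchmark with $\lceil e^{rn}\rceil$ uniform initial samples, $n_{\rm adv}=1$ and $\eta\ge n^3$. As $n\to\infty$, $\frac1n\log\mathrm{cov}\to-R(r)$ in probability. If $r>\kappa$, then $\mathrm{cov}\to1$ in probability.*

The proofs are in Appendices E and F. For budgets $b^n$ with $1.214\le b\le2.139$, uniform (**randUP**) covers a vanishing fraction of the benchmark, whereas one large adversarial step covers almost all of it. By Theorems 1 and 2, no further steps, other objective, or other linear system with zonoid uncertainty can improve the rate $R$.

## 6 Conclusion

Adversarial sampling can reduce the number of particles by an exponential factor. Even so, the number needed for constant volume coverage remains exponential for every linear system with zonoid uncertainty and a full-dimensional reachable set. The cube is the most favorable case, and the obstruction persists under nonlinear dynamics to the extent measured by $d$.

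These bounds concern sampled hulls, and do not restrict other representations such as generator matrices. The explicit estimates say little in small dimensions. For general nonlinear dynamics, only the last disturbance enters $Z$, so $d$ can be small when the time step is short. Accounting for the earlier disturbances is a natural next problem.

## References

[1] T. Lew and M. Pavone. Sampling-based reachability analysis: A random set theory approach with adversarial sampling. *Conf. on Robot Learning*, 2020.

[2] L. Liebenwein, C. Baykal, I. Gilitschenski, S. Karaman, and D. Rus. Sampling-based approximation algorithms for reachability analysis with provable guarantees. *Robotics: Science and Systems*, 2018.

[3] T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. *Learning for Dynamics and Control*, 2022.

[4] T. Lew, R. Bonalli, L. Janson, and M. Pavone. Estimating the convex hull of the image of a set with smooth boundary: Error bounds and applications. arXiv:2302.13970.

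[5] T. Lew, R. Bonalli, and M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.

[6] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606.

[7] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473.

[8] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1, 1986.

[9] I. Bárány and Z. Füredi. Approximation of the sphere by polytopes having few vertices. *Proc. Amer. Math. Soc.* 102, 1988.

[10] F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183.

[11] A. M. Macbeath. An extremal property of the hypersphere. *Proc. Cambridge Philos. Soc.* 47, 1951.

[12] M. E. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3, 1992.

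[13] S. Finch and P. Sebah. Comment on "Volumes spanned by random points in the hypercube". *Random Structures Algorithms* 35, 2009.

[14] D. Gatzouras and A. Giannopoulos. Threshold for the volume spanned by random points with independent coordinates. *Israel J. Math.* 169, 2009.

[15] P. Pivovarov. Volume thresholds for Gaussian and spherical random polytopes and their duals. *Studia Math.* 183, 2007.

[16] D. Chakraborti, T. Tkocz, and B.-H. Vritsiou. A note on volume thresholds for random polytopes. arXiv:2004.01119.

[17] C. A. Rogers and G. C. Shephard. Some extremal problems for convex bodies. *Mathematika* 5, 1958.

[18] H. Busemann, G. Ewald, and G. C. Shephard. Convex bodies and convexity on Grassmann cones. *Math. Ann.* 151, 1963.

[19] S. Campi and P. Gronchi. Volume inequalities for $L_p$-zonotopes. *Mathematika* 53, 2006.

[20] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.

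[21] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati, and J. A. Tropp. Concentration of the intrinsic volumes of a convex body. *Geometric Aspects of Functional Analysis*, 2020.

[22] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge Univ. Press, second edition, 2014.

[23] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

## A Proof of Theorem 1

Let $G$ have columns $g_1,\dots,g_m\in\mathbb R^n$. All sums over $S$ run over the subsets of $\{1,\dots,m\}$ that index linearly independent columns. Let $\Delta_S$ be the $\#S$-dimensional volume of the parallelepiped spanned by these columns, with $\Delta_\emptyset=1$. Let $\pi_S$ be the orthogonal projection onto the orthogonal complement of their span.

**Lemma 1.** *Let $C\subset\mathbb R^n\times\mathbb R^m$ be compact and convex. Set $C_S=\{(\pi_Sa,z_S):(a,z)\in C\}$, a subset of an $n$-dimensional space. Then*
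$$|\{a+Gz:(a,z)\in C\}|\le\sum_S\Delta_S|C_S|,$$
*with equality if $C=K\times[-\lambda,\lambda]^m$.*

*Proof.* (1) *One generator.* Let $D\subset\mathbb R^n\times\mathbb R$ be compact and convex, let $g\ne0$, and let $\pi$ project onto $g^\perp$. With $(a,\tau)$ ranging over $D$, we claim that
$$|\{a+\tau g\}|\le|\{a\}|+\|g\|\,|\{(\pi a,\tau)\}|.\tag{5}$$
For $y\in g^\perp$, let $D_y=\{(t,\tau):(y+tg/\|g\|,\tau)\in D\}$. The fibers over $y$ of the three sets in (5) are the images of $D_y$ under the functions $t+\|g\|\tau$, $t$ and $\tau$. Since $D_y$ is convex, each nonempty fiber is an interval. Its length is the oscillation, maximum minus minimum, of the corresponding function on $D_y$.

Oscillation is subadditive, so integrating over $y$ proves (5). If $D$ is the product of a convex set and an interval, each nonempty $D_y$ is a rectangle and equality holds.

(2) *Induction on $m$.* The case $m=0$ is trivial, and zero columns can be discarded. Write $G=(G',g_m)$ and $z=(z',z_m)$. Apply (5) with $g=g_m$ and $D=\{(a+G'z',z_m):(a,z)\in C\}$.

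The first term on the right of (5) is $|\{a+G'z'\}|$. The induction hypothesis for $C'=\{(a,z'):(a,z)\in C\}$ bounds it by the terms with $m\notin S$.

For the second term, apply the induction hypothesis in the $n$-dimensional space $g_m^\perp\times\mathbb R$, with generators $(\pi g_i,0)$ for $i<m$, to
$$\widetilde C=\{((\pi a,z_m),z'):(a,z)\in C\}.$$
Let $\widetilde\Delta_T$ denote the parallelepiped volumes of these generators. Then $\|g_m\|\widetilde\Delta_T=\Delta_{T\cup\{m\}}$, and $\widetilde C_T$ equals $C_{T\cup\{m\}}$ up to the order of coordinates. This gives the terms with $m\in S$.

If $C=K\times[-\lambda,\lambda]^m$, then $D$, $C'$ and $\widetilde C$ all have the required product form, so every step is an equality. ∎

Now let $Z=G[-1,1]^m$ and $x^j=a^j+Gz^j$, with $a^j\in K$ and $z^j\in[-1,1]^m$. For $C=\mathrm{Co}\{(a^j,z^j)\}_j$, we have $C_S\subset\pi_SK\times\mathrm{Co}\{z_S^j\}_j$. Lemma 1 gives
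$$|\mathrm{Co}\{x^j\}_j|\le\sum_S\Delta_S\,|\pi_SK|\;|\mathrm{Co}\{z^j_S\}_j|,\tag{6}$$
$$|K+\lambda Z|=\sum_S\Delta_S\,|\pi_SK|\,(2\lambda)^{\#S}.\tag{7}$$
For $K=\{0\}$, only the terms with $\#S=n$ remain. In each of them, $|\mathrm{Co}\{z^j_S\}_j|\le2^nc_n(M)$. Comparing (6) with (7) at $\lambda=1$ proves Theorem 1 for zonotopes.

For a zonoid $Z$, choose zonotopes converging to $Z$, and points in them converging to the $x^j$. Volume is continuous on compact convex sets in the Hausdorff metric, so the inequality passes to the limit. ∎

## B Proof of Theorem 2

Let $\Omega=(-1,1)^n$ and $V(x)=\sum_iI(x_i)$. For $x\in\Omega$, let $\ell_x(y)=V(x)+\langle\nabla V(x),y-x\rangle$ be the tangent to the convex function $V$ at $x$. For $y\in[-1,1]^n$, direct computation and concavity of the logarithm give
$$\ell_x(y)=\sum_i\Big[\tfrac{1+y_i}2\log(1+x_i)+\tfrac{1-y_i}2\log(1-x_i)\Big]\le\sum_i\log(1+x_iy_i),\tag{8}$$
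with equality if $y\in\{-1,1\}^n$. We proceed in four steps.

(1) *The upper bound.* Let $P=\mathrm{Co}\{y^1,\dots,y^M\}\subset[-1,1]^n$, and set
$$\Psi(x)=\sum_{j=1}^M\prod_{i=1}^n(1+x_iy_i^j).$$
Since $\ell_x$ is affine, (8) implies $e^{\ell_x(b)}\le\Psi(x)$ for all $b\in P$. Let $A=\int_\Omega e^{-sV}=(2\varphi(s))^n$. Under the probability density $e^{-sV}/A$, the coordinates are independent and centered, so $\Psi$ has mean $M$.

Set $\epsilon=1/(1+s)$. For $a\in\Omega$ and $b\in P$, the point $x=(1-\epsilon)a+\epsilon b$ lies in $\Omega$, and
$$V(x)=(1-\epsilon)\ell_x(a)+\epsilon\ell_x(b)\le(1-\epsilon)V(a)+\epsilon\log\Psi(x).\tag{9}$$
The Prékopa–Leindler inequality [22, Section 7.1] states that nonnegative integrable functions with $F((1-\epsilon)a+\epsilon b)\ge F_0(a)^{1-\epsilon}F_1(b)^\epsilon$ for all $a,b$ satisfy $\int F\ge(\int F_0)^{1-\epsilon}(\int F_1)^\epsilon$. By (9), it applies to
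$$F_0=e^{-sV}\mathbf 1_\Omega,\qquad F_1=\mathbf 1_P,\qquad F=e^{-sV}\Psi^{\epsilon s}\mathbf 1_\Omega.$$
Since $\epsilon s<1$, Jensen's inequality then yields
$$A^{1-\epsilon}|P|^\epsilon\le\int_\Omega e^{-sV}\Psi^{\epsilon s}\le A\,M^{\epsilon s}.$$
Hence $|P|\le AM^s$, which is the inequality in (a).

(2) *Half-spaces through points with small $V$ contain many vertices.* Let $\delta=n^{-2}$, $t=n^{2/3}/2$, and
$$E=\{x\in[-1+\delta,1-\delta]^n:V(x)\le\log M-2t\}.$$
Let $H$ be a closed half-space containing a point $x\in E$. Then $H\supset\{y:\langle v,y-x\rangle\ge0\}$ for some $v\neq0$. Let $Y$ have independent $\pm1$ entries with means $x_i$. By (8), its density with respect to the uniform law $\nu_0$ on $\{-1,1\}^n$ is $e^{\ell_x}$.

The centered variable $\xi=\langle v,Y-x\rangle$ has variance $\sigma^2=\sum_iv_i^2(1-x_i^2)\ge\delta\max_iv_i^2$. Therefore
$$\mathbb E\xi^4\le3\sigma^4+4\sum_iv_i^4(1-x_i^2)\le7\sigma^4/\delta.$$
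Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\sigma^6/\mathbb E\xi^4$, and Cauchy–Schwarz gives $\frac12\mathbb E|\xi|=\mathbb E\xi_+\le\sigma\sqrt{\mathbb P(\xi>0)}$. Thus $\mathbb P(Y\in H)\ge\delta/28$.

Next, $\ell_x(Y)$ has mean $V(x)$. It is a sum of $n$ independent terms, each ranging over an interval of length at most $\log(2/\delta)$. By Hoeffding's inequality, for all large $n$,
$$\mathbb P(\ell_x(Y)>V(x)+t)\le\exp\Big(-\frac{2t^2}{n\log^2(2/\delta)}\Big)\le\frac\delta{56}.$$
Combining the two estimates gives
$$\nu_0(H)=\mathbb E\big[e^{-\ell_x(Y)}\mathbf 1_{Y\in H}\big]\ge\frac\delta{56}e^{-V(x)-t}\ge\frac{\delta e^t}{56M}.$$

(3) *Random vertices cover $E$.* Half-spaces have VC dimension $n+1$. By the Sauer–Shelah lemma, they cut out at most $(2^n+1)^{n+1}$ subsets of $\{-1,1\}^n$. The probability that $M$ independent uniform vertices all miss some closed half-space meeting $E$ is therefore at most
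$$(2^n+1)^{n+1}\exp(-\delta e^t/56).$$
This tends to $0$ uniformly in $M$. Outside this event, the hull of the vertices contains $E$, by separation.

Since $V((1-\delta)x)\le V(x)$, the set $E$ contains $(1-\delta)\{x\in[-1,1]^n:V(x)\le\log M-2t\}$. Thus, with probability tending to $1$, the coverage is at least
$$(1-n^{-2})^n\;\mathbb P\Big(\sum_{i=1}^nI(U_i)\le\log M-n^{2/3}\Big),\tag{10}$$
where the $U_i$ are independent and uniform on $[-1,1]$.

(4) *The rate.* Cramér's theorem [23, Section 2.2] states that $\frac1n\log\mathbb P(\sum_iI(U_i)\le r'n)\to-R(r')$ for each $r'>0$. The function $R$ is convex and finite on $(0,\infty)$, hence continuous there. Apply (10) with $M=M_n$, compare with any $r'<r$, and let $r'\uparrow r$. This shows that the rate is at least $-R(r)$. Step (1), optimized over $s$, gives the reverse bound. If $r>\kappa$, then (10) tends to $1$ by the law of large numbers. This proves (b).

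Finally, fix $s>0$ and let $r=-\varphi'(s)/\varphi(s)>0$. By concavity, $R(r)=-sr-\log\varphi(s)$. If $c_n(M)\le M^s\psi^n$ for all $n$ and $M$, then (b) gives $-R(r)\le sr+\log\psi$. Hence $\psi\ge\varphi(s)$. ∎

## C Proof of Theorem 3

Suppose first that $Z$ is a zonotope. Theorem 2(a) gives $|\mathrm{Co}\{z_S^j\}_j|\le M^s(2\varphi(s))^{\#S}$, which also holds for $S=\emptyset$. Substituting into (6) and using (7) proves (3). For a zonoid, write $x^j=a^j+b^j$ with $a^j\in K$ and $b^j\in Z$, and approximate $Z$ and the $b^j$ as in Appendix A.

By the Brunn–Minkowski inequality, $\lambda\mapsto\log|K+\lambda Z|$ is concave on $(0,\infty)$. It lies below its tangent at $\lambda=1$, so
$$|K+\lambda Z|\le e^{-(1-\lambda)d}\,|K+Z|,\qquad0\le\lambda\le1,\tag{11}$$
where the case $\lambda=0$ follows by continuity.

By (2), $\int_0^1I^2\le(\log2)^2/5<1/10$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain $1-\varphi(s)\ge\kappa s-s^2/20$. If $\mathrm{cov}\ge\rho$, then (3) and (11) give
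$$\log\rho\le-s(\kappa d-\log M)+ds^2/20\qquad\text{for all }s>0.$$
If $\log M\ge\kappa d$, then (4) is immediate. Otherwise, take $s=10(\kappa d-\log M)/d$. This gives $\log\rho\le-5(\kappa d-\log M)^2/d$, which proves (4).

For the last claim, Brunn–Minkowski gives $|K+(1+t)Z|^{1/n}\ge|K+Z|^{1/n}+t|Z|^{1/n}$ for $t\ge0$, with equality at $t=0$. Comparing derivatives at $t=0$ proves the bound on $d$. ∎

## D Proof of Theorem 4

Coverage and $d$ are invariant under invertible linear maps, so assume that $Z$ is the unit ball $B$. Write $x^j=a^j+b^j$, with $a^j\in K$ and $b^j\in B$. Write each $x\notin K$ as $x=p+hv$, where $p$ is its nearest point in $K$, $h>0$ and $\|v\|=1$.

The local Steiner formula [22, Section 4.2] provides finite nonnegative measures $\mu_1,\dots,\mu_n$ on the unit sphere such that
$$|\{x:0<h\le T,\ v\in\omega\}|=\sum_{i=1}^n\mu_i(\omega)T^i\tag{12}$$
for every Borel set $\omega$ and every $T>0$. Fix $\delta\in(0,1/2]$ and $t\in(0,1)$, and set $J=(1-t)d$.

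(1) *Covering the outer part of the hull.* Suppose that $x\in\mathcal X_k^M$ has $h>1-\delta^2/2$. Some particle satisfies $\langle v,x^j-x\rangle\ge0$. Since $\langle v,a^j-p\rangle\le0$, we get $\langle v,b^j\rangle\ge h$, and hence $\|v-b^j\|^2\le2-2h<\delta^2$. Let $\omega_j$ be the set of unit vectors within distance $\delta$ of $b^j$, and let $\omega=\bigcup_j\omega_j$. Every point of the hull has $h\le1$ or lies in $K$, so (12) gives
$$|\mathcal X_k^M|\le|K+(1-\delta^2/2)B|+\sum_{i<J}\mu_i(\omega)+\sum_{j=1}^M\sum_{i\ge J}\mu_i(\omega_j).\tag{13}$$

(2) *Terms of low degree.* By (12) and (11),
$$\sum_{i<J}\mu_i(\omega)\le(1-t)^{-J}|K+(1-t)B|\le e^{-d[t+(1-t)\log(1-t)]}|K+B|\le e^{-t^2d/2}|K+B|.$$

(3) *Terms of high degree.* Let $T=1/(2\delta)\ge1$. If $v\in\omega_j$ and $T<h\le T+\frac12$, then
$$x-Tb^j=p+(h-T)v+T(v-b^j)\in K+B.$$
These points therefore occupy a volume of at most $|K+B|$. By (12), their volume is $\sum_i\mu_i(\omega_j)[(T+\frac12)^i-T^i]$, and each bracket is at least $T^{i-1}/2=\delta T^i$. Hence
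$$\sum_{i\ge J}\mu_i(\omega_j)\le\delta^{-1}(2\delta)^J|K+B|.$$

Substituting into (13), and using (11) for its first term, gives
$$\mathrm{cov}\le e^{-\delta^2d/2}+e^{-t^2d/2}+M\delta^{-1}(2\delta)^{(1-t)d}.$$
For $d\ge1$, choose $t=\varepsilon/2$ and $2\delta=d^{-(1-t)/2}$. Since $(1-t)^2=1-\varepsilon+\varepsilon^2/4$, the assumption on $M$ yields
$$\mathrm{cov}\le e^{-d^{\varepsilon/2}/8}+e^{-\varepsilon^2d/8}+2\sqrt d\;d^{-\varepsilon^2d/8},$$
which tends to $0$. ∎

## E Proof of Theorem 5

(a) Fix points $p^j$ and a vector $g\ne0$. The volume of $\mathrm{Co}\{p^j+t_jg\}_j$ is a convex function of $(t_1,\dots,t_M)$ [17]. Indeed, the convex weights that project to a given $y\in g^\perp$ do not depend on the $t_j$. The length of the fiber over $y$ is thus a maximum of affine functions minus a minimum of affine functions. It follows that coverage is convex in each entry $z_i^j$.

Let $\psi$ be convex and let $\xi$ be symmetric. Then $\mathbb E\psi(\xi)=\mathbb E\psi_e(|\xi|)$, where $\psi_e(y)=(\psi(y)+\psi(-y))/2$ is nondecreasing on $[0,1]$. Replacing the entries one at a time shows that $\mathbb E\,\mathrm{cov}$ cannot decrease when their absolute values become stochastically larger. It is therefore maximal when $|\xi|=1$ almost surely.

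For the beta law, $|\xi|$ has density proportional to $(1-y^2)^{\alpha-1}$ on $[0,1)$. If $\alpha<\alpha'$, the density ratio is proportional to the increasing function $(1-y^2)^{\alpha-\alpha'}$, so the smaller parameter gives a stochastically larger $|\xi|$. As $\alpha\to0$, $|\xi|\to1$ in probability. Coverage is bounded and continuous, so its expectation tends to the maximum.

(b) Fix $S$ and $x\in[-1,1]^S$. If $x\in\mathrm{Co}\{z_S^j\}_j$, then for each vector $v$ some $j$ satisfies $\langle v,z_S^j-x\rangle\ge0$. The union bound and Markov's inequality, optimized over $v$, give
$$\mathbb P\big(x\in\mathrm{Co}\{z_S^j\}_j\big)\le M e^{-\sum_{i\in S}I_\nu(x_i)}.$$
For $s\in(0,1]$, a probability is at most its $s$-th power. Integrating over $x$ gives $\mathbb E|\mathrm{Co}\{z_S^j\}_j|\le M^s(2\varphi_\nu(s))^{\#S}$, where $\varphi_\nu(s)=\int_0^1e^{-sI_\nu}$. By (6), (7) and (11),
$$\mathbb E\,\mathrm{cov}\le M^se^{-(1-\varphi_\nu(s))d}.$$
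By monotone convergence, $(1-\varphi_\nu(s))/s\to\kappa_\nu$ as $s\downarrow0$. We can therefore choose $s$ with $C=1-\varphi_\nu(s)-sr>0$, which proves the bound.

For the uniform law, $I_\nu'$ is the inverse of $q(t)=\coth t-1/t$. Substitution and integration by parts give
$$\kappa_\nu=\int_0^1(1-x)I_\nu'(x)\,dx=\frac12\int_0^\infty(1-q(t))^2dt=\int_0^\infty\Big(\frac1y-\frac1{e^y-1}\Big)^2dy.$$
The last integral equals $\log(2\pi)-\gamma-\frac12$ [12, 13]. ∎

## F Proof of Theorem 6

Let $M_0=\lceil e^{rn}\rceil$. The reachable set is $(1+\bar u)[-1,1]^n$, and the algorithm returns $2M_0$ particles. Theorem 2 therefore gives the upper bound on the rate. We prove the lower bound in three steps.

(1) *The gradient.* The coordinates of an initial particle $x=x_0+u_0$ are independent, symmetric and bounded. They have variance $\sigma^2=(1+\bar u^2)/3$ and density at most $1/2$. Since $M_0$ is exponential in $n$, Chebyshev's inequality and a union bound show that, with probability tending to $1$, all entries of $\bar x$ and of the sample covariance minus $\sigma^2\mathrm{Id}$ are at most $n^{-4}$ in absolute value.

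On this event, the latter matrix has operator norm at most $n^{-3}$ for the maximum norm. A Neumann series then gives
$$\|Q(x-\bar x)-\sigma^{-2}x\|_\infty=O(n^{-3}),$$
uniformly over reachable $x$.

(2) *Most particles move to vertices.* Call an initial particle *good* if $|x_i|\ge n^{-2}$ for all $i$. The gradient step adds $2\eta Q(x-\bar x)$ to both $x_0$ and $u_0$. For a good particle and large $n$, on the event of step (1), each coordinate of this increment has the sign of $x_i$ and magnitude at least
$$\eta\,\sigma^{-2}n^{-2}\ge n/\sigma^2>2\max(1,\bar u).$$
After projection, the new particle is therefore $(1+\bar u)\,\mathrm{sign}(x)$.

(3) *These vertices are independent and uniform.* Each particle fails to be good with probability at most $1/n$. By Markov's inequality, at least $M_0/2$ particles are good with probability at least $1-2/n$. By symmetry, the signs of the initial particles are independent of their absolute values. Conditionally on the absolute values, the sign vectors of the good particles are thus independent and uniform on $\{-1,1\}^n$.

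Apply Theorem 2(b) to the first $\lceil M_0/2\rceil$ of these sign vectors, and intersect with the event of step (1). This gives the rate $-R(r)$ in probability, and coverage tending to $1$ when $r>\kappa$. ∎
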